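# Learnability in Inductive Logic Programming: A Dichotomy for Deterministic Recursive Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which forms of recursion can be learned from examples alone? This paper answers the question for *deterministic* definite programs, those that Prolog executes without ever having two clauses to choose from. The *skeleton* of a program is what remains when its arguments are erased. If a skeleton has polynomially many proof trees of each size, then the deterministic programs with that skeleton are pac-predictable in polynomial time. No bound is needed on predicate arity, function arity, term depth, or local variables. For every other skeleton, they are as hard to predict as arbitrary Boolean circuits, even with membership queries. If determinism is dropped, every recursive skeleton is hard.

## 1. Introduction

Recursion has been the main obstacle to efficient learning of logic programs. Frazier and Page [1993] proved that two-clause recursive theories are pac-predictable when functions are unary, predicate arity is bounded, and variables do not move between arguments. These conditions exclude list programs, because the list constructor is binary. Cohen [1995a] learned richer two-clause programs with an oracle that recognizes instances of the base case, and showed that without the oracle his problem is as hard as learning DNF [Cohen, 1995b]. Such results suggest that examples alone suffice only when clauses are very simple.

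This paper shows that, for deterministic programs, the complexity of the terms in a clause does not matter. Learnability is decided by which clause calls which predicates. We fix this *skeleton*, allow arbitrary arguments, and classify every skeleton as follows.

| Number of proof trees of the skeleton | Deterministic programs | All programs |
|---|---|---|
| finite | predictable | predictable |
| infinite, growing polynomially with size | **predictable** | hard |
| growing exponentially with size | **hard, even with membership queries** | hard |

"Hard" means not pac-predictable if one-way functions exist. The middle row contains the usual programs for addition, list concatenation, reversal with an accumulator, palindromes, and insertion into a sorted list. The learner is given no traces, no base case, and no examples of auxiliary predicates. It predicts the outputs of a program as well as the truth of ground atoms. Its hypotheses are efficient predictors, but they are not programs of the target class.

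Section 2 defines the model. Section 3 gives the learning algorithm. Section 4 proves hardness for all remaining skeletons and states the dichotomy. Section 5 treats nondeterministic programs, and shows that the number of counterexamples must grow with their size. Section 6 compares these results with earlier work.

## 2. The Model

Let $\Sigma$ be a finite set of function symbols of any arities, including a constant. A *background theory* $B$ is a finite set of ground atoms whose arguments are constants and whose predicates have arity at most a fixed number $a$. The learner knows $\Sigma$ and $B$, and $B$ may be empty. A *program* $\Pi$ is a finite list of definite clauses

$$H \leftarrow \{\Gamma\}\ A_1\wedge\dots\wedge A_l \qquad (l\ge 0).$$

The *guard* $\Gamma$ is a possibly empty conjunction of atoms with background predicates. Logically it is part of the antecedent. The *head* $H$ and the *body atoms* $A_i$ use other predicates, of any arity.

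One predicate $p$ is the *target*. Its arguments are divided into inputs and outputs. A *query* is an atom $p(x,Y)$, where the *input* $x$ is a tuple of ground terms and $Y$ is a tuple of distinct variables. Queries are executed by leftmost SLD-resolution [Lloyd, 1987]. A clause *applies* to a goal if its head unifies with the leftmost atom, with most general unifier $\theta$, and all atoms of $\Gamma\theta$ are in $B$.

The program is *deterministic* if the following hold throughout the execution of every query.

1. Whenever a head unifies with the leftmost atom, the instantiated guard is ground.
2. At most one clause applies to each goal.
3. Any computed answer is ground.

Each input then has a single *run*. We put $F(x)=y$ if the run succeeds with answer $y$, and $F(x)=\mathit{no}$ if it fails or is infinite. Thus $F(x)=y$ exactly when $p(x,y)$ is in the least Herbrand model of $\Pi\cup B$. When there are no output arguments, $F$ classifies ground atoms, as in [Frazier and Page, 1993].

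An *example* is a pair $(x,F(x))$. Its *size* is the number of symbol occurrences in its terms. An *equivalence query* submits a hypothesis $h$ that can be evaluated in polynomial time. Unless $h=F$, it returns an example on which $h$ is wrong. A class is *predictable from equivalence queries* if there is a learner whose total running time is, at every moment, polynomial in $|\Pi|$, $|\Sigma|$, $|B|$, and the size $m$ of the largest counterexample so far. We do not require it to halt if the counterexamples keep growing. A *membership query* asks for $F(x)$ at an input of the learner's choice.

The *skeleton* $S$ of a program is obtained by erasing all guards and arguments. Clauses that become identical remain distinct. A *shape* for a predicate $g$ is a finite proof tree for $g$ in $S$, with nodes labelled by clauses. A clause that occurs in no shape for $p$ can be deleted without affecting $F$. We therefore assume that $p$ has a shape and that every clause occurs in one. The class of deterministic programs with skeleton $S$ is written $\mathcal D_S$. We write $d$ for the largest number of clauses that $S$ has for one predicate.

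Two standard results connect this model with pac-prediction, in which the learner must find, in polynomial time and with high probability, a hypothesis of small error under an arbitrary distribution on examples of size at most $m$.

**Fact 1** *(a) A class that is predictable from equivalence queries is pac-predictable* [Angluin, 1988]. *(b) If one-way functions exist, then pseudorandom functions exist* [Goldreich et al., 1986; Håstad et al., 1999], *and so Boolean circuits are not pac-predictable, even with membership queries* [Valiant, 1984].

By padding, it suffices in (b) to consider circuits with $n\ge2$ inputs and $n$ gates, each computing some Boolean function of two distinct wires.

## 3. Flat Skeletons

Consider the following programs. In the first, the last argument is an output, and $gt$ and $le$ are disjoint background relations.

$$\begin{cases} ins(X,[Y|L],[Y|M]) \leftarrow \{gt(X,Y)\}\ ins(X,L,M)\\ ins(X,[Y|L],[X,Y|L]) \leftarrow \{le(X,Y)\}\\ ins(X,[\,],[X])\end{cases}$$

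$$\begin{cases} palindrome(X)\leftarrow rev(X,[\,],X)\\ rev([H|T],A,R)\leftarrow rev(T,[H|A],R)\\ rev([\,],A,A)\end{cases}$$

Both are deterministic. In both there is only one way to go around the loop, although there may be several ways to leave it.

To make this precise, draw an edge from the head predicate of each clause to each of its body predicates. A body atom is *recursive* if its predicate is in the same strongly connected component as the head predicate. A clause is recursive if it has such an atom. A predicate, or an atom using it, is *rigid* if the predicate has exactly one shape.

**Definition 2** *A skeleton is* flat *if each predicate has at most one recursive clause and, whenever a body atom is recursive, all other atoms of that body are rigid.*

*Number the clauses of each predicate $0,1,2,\dots$. The* cost *of a shape is the sum of the numbers at its nodes. The* rank *of a skeleton is the supremum of the costs of the shapes for $p$, under the numbering that makes this smallest.*

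The two programs above have ranks 2 and 1.

**Lemma 3** *A flat skeleton has finite rank.*

**Proof:** Give each recursive clause the number 0. A rigid predicate has one clause, whose body atoms are rigid, so its shape costs 0. In any shape, follow recursive atoms from the root until a nonrecursive clause is reached. The clauses passed and the subtrees beside them cost 0. The nonrecursive clause costs less than $d$, and its body predicates lie in strictly lower components. Induction on the components bounds the total. □

We next show that a program of small rank can be evaluated by inspecting the input in such a way that few inspections fail.

A *position* is an argument index of the input tuple followed by a path of child indices. We use four kinds of *test* on an input:

- the symbol at position $u$ is $f$;
- the subterms at positions $u$ and $v$ are equal;
- $b(z_1,\dots,z_j)\in B$, where $b$ occurs in $B$ and each $z_i$ is a constant or the subterm at a given position;
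- the test $\bot$, which always fails.

A test is *available* for $x$ if all the positions it mentions exist in $x$. An unavailable test fails. An input of size at most $m$ has at most

$$N=1+m|\Sigma|+m^2+|B|(m+|\Sigma|)^a$$

available tests. Over all such inputs, however, there may be exponentially many.

**Definition 4** *A function $F$ is* simple *on a set $Z$ of inputs if either $F=\mathit{no}$ throughout $Z$, or there is an atom $p(P,O)$, with every variable of $O$ occurring in $P$, of which $p(x,F(x))$ is an instance for all $x\in Z$.*

*The function has* order $k$ *on $Z$ if there is a finite binary decision tree of tests such that (1) each test is available for every member of $Z$ that reaches it, (2) $F$ is simple on the members of $Z$ that reach any one leaf, and (3) every path has at most $k$ failed tests.*

For example, to append $x$ and $y$, test whether successive tails of $x$ are list cells. When a test fails, after $n$ cells, test whether that tail is $[\,]$. If it is, the answer is given by the single atom $append([X_1,\dots,X_n],Y,[X_1,\dots,X_n|Y])$.

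Call a sequence of tests a *question* if each test is available for every input that passes the earlier ones. The answer is yes if all the tests pass. We stop at the first failure, so a negative answer costs one failed test.

**Lemma 5** *Let $\Pi$ be deterministic, let $w$ be a finite sequence of its clauses, and let $X_w$ be the set of inputs whose runs begin with $w$. Then membership in $X_w$ is decided by a question. If $w$ ends in the empty goal, then $F$ is simple on $X_w$.*

**Proof:** If $X_w$ is empty, use $\bot$. Otherwise, resolve the atom $p(X,Y)$, whose arguments are distinct variables, with the clauses of $w$, ignoring guards. This succeeds because it succeeds for an instance. Apply the composed unifier to $X$, to $Y$, and to the conjunction of all the guards met, obtaining $P$, $O$, and $\Gamma^*$.

Performing the same unifications for $p(x,Y)$ amounts to adding the equation $X=x$. They therefore succeed exactly when $x=P\theta$ for a substitution $\theta$ on the variables of $P$, and the final instance of the guards is then $\Gamma^*\theta$. In an actual run each guard is ground when it is reached, so later bindings do not change it. Induction along $w$, using the fact that at most one clause applies, now gives

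$$x\in X_w \iff x=P\theta \text{ for such a }\theta,\text{ and every atom of }\Gamma^*\theta\text{ is in }B.$$

Since $X_w$ is nonempty, every argument in $\Gamma^*$ is a constant or a variable of $P$. The question tests the function symbols of $P$ from the top down, then the equalities imposed by repeated variables, and then the atoms of $\Gamma^*$, with each variable replaced by one of its positions in $P$.

If $w$ ends in the empty goal, the answer is $O\theta$. It is ground, so all variables of $O$ occur in $P$. □

**Lemma 6 (Few Failures Lemma)** *If $\Pi$ is deterministic and its skeleton has finite rank $r$, then $F$ has order $r+1$ on every finite set $Z$.*

**Proof:** Fix a numbering that attains the rank. Let $T$ bound the lengths of the successful runs of members of $Z$. The following procedure is the required tree.

Start with $w$ empty. If $w$ ends in the empty goal, or has length $T$, stop. Otherwise the skeleton determines the leftmost predicate of the goal after $w$. For the clauses $c$ of that predicate, in numerical order, ask whether $x\in X_{wc}$. At the first positive answer, replace $w$ by $wc$ and repeat. If every answer is negative, stop.

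At a leaf reached with the empty goal, $F$ is simple by Lemma 5. At any other leaf, $F=\mathit{no}$ on $Z$.

Selecting clause number $j$ costs $j$ failed tests. Every partial derivation in the skeleton extends to a shape, so these costs total at most $r$. If all clauses are rejected at the last step, there is one more failure than if the last of them had been selected. □

It remains to learn functions of bounded order. We describe an online learner, which predicts $F(x)$ and is updated with the correct value after each mistake.

**Lemma 7** *For each $m$ and $k$ there is a learner $\mathcal A_k$ with the following property. If $F$ has order $k$ on a set $Z$ whose examples have size at most $m$, then $\mathcal A_k$ makes at most $M_k$ mistakes on any sequence from $Z$, where*

$$M_0=m+1,\qquad M_{k+1}=N+N^2(M_k+1).$$

**Proof:** The learner $\mathcal A_0$ stores the least general generalization $G$ [Plotkin, 1970; Reynolds, 1970] of the atoms $p(x,F(x))$, $F(x)\neq\mathit{no}$, with which it has been updated. It predicts $O\theta$ if $G=p(P,O)$, the variables of $O$ occur in $P$, and $x=P\theta$. Otherwise it predicts $\mathit{no}$.

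If $F=\mathit{no}$ on $Z$, it never errs. Suppose instead that an atom $G^*$ witnesses simplicity. Then $G$ is always an instance of $G^*$, and so inherits the condition on variables. In an instance of $G^*$ the inputs determine the outputs, so the prediction is correct whenever $x$ matches $P$. Hence every mistake after the first makes $G$ strictly more general. This lowers the number of symbol occurrences in its arguments minus the number of its distinct variables. That quantity lies between 0 and $m$, so there are at most $m+1$ mistakes.

The learner $\mathcal A_{k+1}$ keeps a list of *layers*, initially empty. A layer is a list of pairs, each consisting of a test and a private copy of $\mathcal A_k$.

1. To predict on $x$, scan the layers in order and find the first pair whose test $x$ fails. Use the prediction of that pair's copy. If there is no such pair, predict $\mathit{no}$.
2. If a copy made a mistake, update it. Delete its pair if it has now made $M_k+1$ mistakes.
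3. If a mistake was made and no pair was found, append a new layer. It has a pair, with a fresh copy of $\mathcal A_k$, for each test available for $x$.

Suppose $F$ has order $k+1$ on $Z\ne\emptyset$. Let $t_1,\dots,t_{l-1}$ be the tests on the path of the tree along which every test passes, and let $t_l=\bot$. Let $Z_i$ be the set of members of $Z$ that pass $t_1,\dots,t_{i-1}$. Then

$$t_i \text{ is available throughout } Z_i,\text{ and } F \text{ has order } k \text{ on } \{x\in Z_i : x \text{ fails } t_i\}. \tag{1}$$

Cut the sequence at the last $i$ for which $Z_i$ is nonempty, replacing that $t_i$ by $\bot$. Then delete every test that repeats an earlier one. Both changes preserve (1). The tests are now distinct and are all available for any member of the last set. Thus we may assume $l\le N$.

We claim that layer $i$, once created, always has a pair for $t_i$. Argue by induction on time. An input that gets past the first $i-1$ layers has passed $t_1,\dots,t_{i-1}$, so it lies in $Z_i$. The input that creates layer $i$ therefore gives it a pair for $t_i$. The copy in that pair receives only members of $Z_i$ that fail $t_i$. By (1) it makes at most $M_k$ mistakes, and it is never deleted. This proves the claim.

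No input gets past layer $l$, since $t_l=\bot$. So there are at most $N$ layers, and at most $N^2$ pairs are ever created. Every mistake either creates a layer or is one of the at most $M_k+1$ mistakes of some pair. □

**Theorem 8** *The deterministic programs whose skeletons have rank at most $r$ are predictable from equivalence queries in time $(m+|\Sigma|+|B|)^{O(r+1)}$. In particular, $\mathcal D_S$ is predictable for every flat $S$.*

**Proof:** Suppose first that $m$ is known. The inputs whose examples have size at most $m$ form a finite set, on which $F$ has order $r+1$. Submit the current predictor of $\mathcal A_{r+1}$ as the hypothesis, and update it with each counterexample. The recurrence gives $M_{r+1}<(m+2)(2N^2)^{r+1}$.

An update follows one chain of nested copies, and adds at most one layer or computes one generalization. The size of the hypothesis, and the time needed to update or evaluate it, are therefore polynomial in $N$, the number of updates, and the size of the input.

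If $m$ is unknown, start with the bound 1. Whenever a counterexample exceeds the bound, double the bound until it suffices and restart. □

The learner needs only a bound on the rank, not the skeleton itself. Its cost depends neither on the size of $\Pi$ nor on the length of its runs.

## 4. Choices Inside a Loop

We now show that every skeleton that is not flat is hard. A program with two recursive clauses and one fact has no spare clause in which to initialize a computation, and membership queries can start it in any state. The construction must remain hard in spite of this.

A *word* is a sequence of clauses of $S$. It *leads* from one goal of $S$ to another if applying its clauses in turn to the leftmost predicate turns the first goal into the second. It *erases* a goal if it leads to the empty goal. Every goal can be erased. If the predicate $h$ is reachable from $g$, some word leads from $g$ to a goal beginning with $h$.

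**Lemma 9** *If $S$ is not flat, there are distinct words $v_0,v_1$ of equal length with the following property. For each $I\geq1$ there is a word $u$ of length $O(I)$ such that every word $uv_{b_1}\cdots v_{b_I}$, with $b_i\in\{0,1\}$, leads from $p$ to a nonempty goal.*

**Proof:** Suppose that a predicate $g$ has two recursive clauses, or has a clause with a nonrigid atom to the left of a recursive atom. Then there are words $y_0,y_1$, neither a prefix of the other, that lead from $g$ to goals beginning with $g$. In the first case, begin them with different clauses. In the second, erase the nonrigid atom in two different ways. Put $v_0=y_0y_1$ and $v_1=y_1y_0$, and let $u$ lead from $p$ to a goal beginning with $g$.

Otherwise some $g$ has a clause with a nonrigid atom to the right of a recursive atom. Then a word $y$ leads from $g$ to a goal $g\gamma$, where $\gamma$ contains a nonrigid predicate. Two different words $z_0,z_1$ erase $\gamma$, and neither can be a prefix of the other. Put $v_0=z_0z_1$ and $v_1=z_1z_0$. Let $u$ lead from $p$ to a goal beginning with $g$, continue with $y^{2I+1}$, and then erase $g$. This leaves $2I+1$ copies of $\gamma$ at the front of the goal, and each $v_b$ erases two. □

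Let $\ell$ be the length of $v_0$ and $v_1$, and let $o$ be the first place at which they differ. Their $o$th clauses are different clauses for the same predicate, because both words can be applied to the same goal.

We now number the clauses afresh. Clause 0 of each predicate, its *default*, is the root of a shape of least height. Using only defaults erases any goal in a number of steps linear in its length.

**Theorem 10** *Let $S$ be a skeleton that is not flat. If $\mathcal D_S$ is pac-predictable with membership queries, then so are Boolean circuits. This holds even for the programs in $\mathcal D_S$ that are function-free, have no guards or outputs, and halt in polynomial time.*

**Proof:** For each circuit $C$ with $n$ inputs and $n$ gates we construct a program $\Pi_C\in\mathcal D_S$ of polynomial size. We give a polynomial-time map $e$, independent of $C$, such that $\Pi_C$ accepts $e(x)$ exactly when $C(x)=1$. We also show how to answer any membership query to $\Pi_C$ with at most one query to $C$. A predictor for the programs then yields one for the circuits, as in [Pitt and Warmuth, 1990].

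*Laying out the circuit.* Let $W=2n$. For some $J$ depending only on $n$, and polynomial in it, $C(x)$ is the last of a sequence of bits $b_1,\dots,b_J$ of the following form:

$$b_i=\begin{cases}x_i & i\le n\\ 0 & n<i\le W\\ \varphi_i(b_{i-W-1},b_{i-W},b_{i-W+1}) & i>W.\end{cases} \tag{2}$$

Here $b_0=0$, and the functions $\varphi_i$ depend on $C$. To see this, arrange the bits in rows with one cell per wire. Each row is obtained from the previous one by exchanging two adjacent cells, by evaluating a gate whose inputs have been moved beside it, or by copying. Finally the output is moved to the last cell.

Put $K=J+3$ and $\mu=v_0^Kv_1$. Take $u$ from Lemma 9 with $I=n+K+1+J$. The *marker* for $x$ is the word

$$u\,v_{x_1}\cdots v_{x_n}\,\mu .$$

All markers have the same length $L$. A marker begins with a clause for $p$. Hence, by Lemma 9, wherever a marker occurs in a derivation it can be followed by any $J$ *blocks* $v_0$ or $v_1$, and the goal stays nonempty throughout.

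*An automaton.* We define a deterministic automaton that reads a word from right to left. It has absorbing states $0,\dots,d$, called *verdicts*. Its other states are *open*. It searches for the last occurrence of $\mu$ that is followed by at most $J\ell$ clauses, and acts as follows.

- If there is none, it gives verdict 0 upon reading $L+J\ell$ clauses.
- If there is one, followed by $\tau$ clauses, it gives a verdict upon reading $L+\tau$ clauses. The verdict is 0 unless the leftmost $L$ of these form a marker.
- If they form a marker and $\tau<J\ell$, the verdict is the number of the $(\tau+1)$st clause of $v_{b_1}\cdots v_{b_J}$. If $\tau=J\ell$, the verdict is 0 when $b_J=1$ and $d$ otherwise.

In the last case only one bit $b_i$ is needed. The automaton computes it by (2) from the bits of earlier blocks, or reads it from the preceding block when $\tau=J\ell$. It takes the bit of a block to be 0 if the block's $o$th clause agrees with $v_0$, and 1 otherwise. The blocks consulted lie $1$, $W-1$, $W$, $W+1$, or $n+K+1$ blocks back. So the clauses consulted lie in a fixed set of fewer than $10\ell$ distances from the right end.

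An open state stores those clauses, the number of clauses read, the length of the current partial match with $\mu$, and $\tau$. To check the marker it also stores one block and a flag. Since $\ell$ is a constant, there are polynomially many states. We keep only those reachable from the start state $q_0$, and write $\delta$ for the transition function. The automaton has two properties.

**(A)** It gives no verdict before reading $L$ clauses, and has given one after reading $L+J\ell$.

**(B)** Only the values of verdicts depend on $C$. A verdict is 0 unless it is given upon reading the first clause of a marker that is followed by at most $J\ell$ clauses.

*The program.* Every predicate has two tuples of arguments, each indexed by the open states. The constants are $0,\dots,d$. Let $c$ be the clause $g\leftarrow g_1\wedge\dots\wedge g_l$ of $S$, with number $j$. Let $P_c$ have the constant $j$ at index $q_0$ and distinct variables elsewhere. Let $R_c[q]$ be $\delta(q,c)$ if this is a verdict, and $P_c[\delta(q,c)]$ otherwise. The corresponding clause of $\Pi_C$ is

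$$g(P_c,Z_l)\leftarrow g_1(R_c,Z_1)\wedge g_2(Z_1,Z_2)\wedge\dots\wedge g_l(Z_{l-1},Z_l),$$

where the $Z_i$ are tuples of new variables. If $l=0$ it is the fact $g(P_c,R_c)$.

Consider any ground query $p(T_0,T_1)$. Each goal in its execution is a chain $h_1(T,Z_1),h_2(Z_1,Z_2),\dots$ that begins with a ground tuple $T$ and ends with $T_1$. Only the clause of $h_1$ numbered $T[q_0]$ can apply, so $\Pi_C$ is deterministic. We call $T[q_0]$ the *command*. The run fails if a command names no clause. If the commands erase the goal, the query is accepted exactly when the final $T$ equals $T_1$.

Let $w$ be the *history*, the word of clauses used so far, and let $w^R$ be its reversal. By induction on $w$,

$$T[q]=\begin{cases}\delta(q,w^R)&\text{if this is a verdict}\\ T_0[\delta(q,w^R)]&\text{otherwise.}\end{cases} \tag{3}$$

We need one observation about the final tuple. Suppose $w$ erases the goal, and write an open state as $q=\delta(q_0,y^R)$. By (3), $T[q]$ is determined by the action of the automaton on $wy$. A marker that causes a verdict on $wy$ cannot lie within $y$, because $q$ is open. It cannot begin in $w$ and end in $y$, because a nonempty prefix of a marker leaves a nonempty goal. Thus

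**(C)** only markers lying within $w$ can cause nonzero verdicts in the final tuple.

*Runs before a marker.* As long as the history contains no marker, (B) and (3) show that the commands do not depend on $C$. If the run ends without a marker, then by (C) its outcome does not depend on $C$ either. After $L+J\ell$ steps of this phase all commands are 0, so the phase lasts polynomially many steps.

*Runs after a marker.* Suppose the history has just completed its first marker, the marker for $x$. We show that a continuation by $J$ blocks and then by defaults creates no later occurrence of $\mu$.

Suppose one begins $\sigma\ge1$ places after the marker's own occurrence. The first index $i>\ell$ with $\mu[i]\ne\mu[i-\ell]$ is $K\ell+o$. If $\sigma<(K-1)\ell+o$, these two differing clauses also lie in the later occurrence, where they give a smaller such index. Hence $\sigma>(K-1)\ell=(J+2)\ell$. The final $v_0v_1$ of the later occurrence then lies beyond the $J$ blocks and consists of defaults. This is impossible, since it contains two different clauses for one predicate.

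By induction on the steps, the automaton therefore keeps finding this marker, and the run continues with $v_{b_1}\cdots v_{b_J}$ as given by (2). If $C(x)=0$, the next command is $d$ and the run fails. If $C(x)=1$, all further commands are 0 and the goal is erased in polynomially many steps. The only marker is then followed by more than $J\ell$ clauses. By (A), (B), and (C), the final tuple is all zeros. So the query is accepted exactly when $C(x)=1$ and $T_1$ is all zeros.

*The reduction.* To answer a membership query, execute the program built from any fixed circuit of the same size, until the run ends or completes a marker. If it ends, return its outcome. If it completes the marker for $x$, ask for $C(x)$ and inspect $T_1$.

Finally, define $e(x)=p(T_0,T_1)$ as follows. If the state $q$ records that $t<L$ clauses have been read, let $T_0[q]$ be the number of the $(t+1)$st clause of the marker for $x$. Let all other entries of $T_0$ and $T_1$ be 0. By (A) and (3), the run begins with that marker. It is therefore accepted exactly when $C(x)=1$. □

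Bounding predicate arity does not help when a binary function symbol is present, since each tuple can be packed into one term. We can now state the main result.

**Theorem 11 (Dichotomy)** *For every skeleton $S$ the following are equivalent.*

1. *$S$ is flat.*
2. *$S$ has finite rank.*
3. *The number of shapes for $p$ with at most $n$ nodes is polynomial in $n$.*

*If they hold, $\mathcal D_S$ is predictable from equivalence queries alone, and hence pac-predictable. If they fail and one-way functions exist, $\mathcal D_S$ is not pac-predictable even with membership queries.*

**Proof:** Lemma 3 shows that 1 implies 2. A shape is determined by its clause numbers listed in preorder. At most $(n+1)^r$ lists of length $n$ have sum at most $r$, so 2 implies 3. If 1 fails, completing the words of Lemma 9 with defaults gives $2^I$ shapes with $O(I)$ nodes, so 3 fails. The rest follows from Theorems 8 and 10 and Fact 1. □

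## 5. Nondeterminism and Example Size

Theorem 8 assumes determinism, and its number of counterexamples grows with $m$. Neither feature can be removed. In this section there are no guards and no output arguments.

**Theorem 12** *The class of all programs with skeleton $S$ is predictable from equivalence queries if $S$ has no recursive clause. Otherwise, if one-way functions exist, even its function-free members are not pac-predictable.*

**Proof:** Without recursion, $p$ has some finite number $k$ of shapes. The ground atoms provable with one shape, if there are any, are the instances of a single atom, and so are recognized by a question. Asking these $k$ questions shows that the concept has order $k$. Lemma 7 applies as in Theorem 8.

Now suppose $S$ has a recursive clause. Choose a simple path of predicates from $p$ to a simple cycle, meeting the cycle only at its end. Let $\lambda$ be the length of the cycle. *Designate* the body atoms that form the path and the cycle, and one atom in every other nonempty body.

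Let $\pi$ be a permutation of argument places and $Q$ a tuple, both chosen below. Give every fact the arguments $Q$. In each other clause, give the head distinct variables $X$, the designated atom $\pi X$, and the remaining atoms new distinct variables.

By induction on the height of a shape, every predicate has a true instance, so undesignated atoms impose no condition. Hence $p(z)$ holds exactly when $\pi^tz$ is an instance of $Q$ for the length $t$ of some chain of designated calls from $p$ to a fact. These lengths include $t_0,t_0+\lambda,t_0+2\lambda,\dots$ for some $t_0$: go around the cycle any number of times, then follow defaults.

Given $n$, assign distinct primes $r_1,\dots,r_{2n}>\lambda$ of polynomial magnitude to the wires. The example for $x$ consists of the following blocks of arguments, with cells numbered from 0.

- For each input $i$ there is a block of length $r_i$, with 1 in cell $x_i$ and 0 elsewhere.
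- For all distinct wires $i,j,k$ and each $R\subseteq\{0,1\}^3$ there is a block of length $r_ir_jr_k$. Cell $c$ holds 1 if $(c\bmod r_i,\ c\bmod r_j,\ c\bmod r_k)\in R$, and 0 otherwise.

Let $\pi$ rotate each block one cell to the left. Each gate of a circuit $C$ is a relation $R$ on three wires. For the output gate, let $R$ also require the output to be 1. Let $Q$ have 1 in cell 0 of the input blocks and of the blocks for these relations, and distinct variables elsewhere.

After $t$ rotations the example matches $Q$ exactly when the residues $t\bmod r_i$ are the wire values of an accepting computation of $C$ on $x$. If such a computation exists, the Chinese remainder theorem supplies a suitable $t$ of the form $t_0+j\lambda$. The example has polynomial size and does not depend on $C$, so Fact 1 completes the proof. □

With one fact and one clause $p\leftarrow p$, these programs satisfy every condition on the class $\mathcal H_*$ of Frazier and Page except that variables be stationary. Packing the arguments into one term makes the variables stationary, at the price of a binary function. Dropping either of those two restrictions therefore gives a hard class.

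One might hope that a learner could discover the recursion from small examples and then be correct on large ones. For flat programs this is in general infeasible.

**Theorem 13** *Let $S$ be the flat skeleton with clauses $p\leftarrow q$, $\ q\leftarrow q$, and $q$, and let $\epsilon>0$. If one-way functions exist, no polynomial-time algorithm that predicts $\mathcal D_S$ from equivalence queries keeps its number of counterexamples within $\mathrm{poly}(|\Pi|)\,m^{1-\epsilon}$.*

**Proof:** Let $f$ be a pseudorandom Boolean function on the integers $t<2^n$. For each of the first $n$ primes $r$ and each $c<r$, take an input $(r,c)$ that is true when $t\equiv c\pmod r$. A circuit of polynomial size computes $f(t)$ from these inputs. It can be made monotone by pushing negations to the inputs and replacing $\neg(r,c)$ by the disjunction of the other inputs for $r$. We may assume that the output gate feeds no other gate.

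We evaluate this circuit by unification, following the idea of Dwork et al. [1984]. Write it as rules $g\wedge g'\Rightarrow h$, using one rule for an AND gate and two rules with $g=g'$ for an OR gate. Give each node $g$ variables $U_g,V_g$, and each rule a new variable $Y$. The rule contributes the pair $(U_h,Y)$ to $g$ and the pair $(Y,V_h)$ to $g'$.

Let $E$ be the following equations. For the output node $h$, take $U_h=0$ and $V_h=1$. For every other node $g$, equate $U_g$ with the list of the left members of its pairs, and $V_g$ with the list of the right members. We claim that $E$, together with $U_g=V_g$ for the true inputs $g$, is solvable exactly when the output is false.

In any solution, $U_g=V_g$ and $U_{g'}=V_{g'}$ give $U_h=Y=V_h$. Equality thus spreads to every true node, so the output is false.

Conversely, suppose the output is false. Assign ground values from the output backward, taking $Y=U_h$ if $g$ is true and $Y=V_h$ otherwise. By backward induction, $U$ and $V$ agree at every true node. Indeed, the pair contributed to a true $g$ is equal by construction. The pair contributed to a true $g'$ is equal by construction if $g$ is false, and by the induction hypothesis for $h$ if $g$ is true. This proves the claim.

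Now consider the program

$$\begin{cases} p(X)\leftarrow q(X,A,A,D)\\ q(s(X),A,A',Z)\leftarrow q(X,A,A',\pi Z)\\ q(0,E_1,E_2,D').\end{cases}$$

The lists $E_1,E_2$ contain the two sides of the equations in $E$. The tuples $D,D',Z$ are indexed by the inputs $(r,c)$. The tuple $Z$ consists of distinct variables, and $\pi$ moves entry $(r,c)$ to $(r,c+1\bmod r)$. The tuple $D$ has $[X_r,X_r]$ at each $(r,0)$ and new variables elsewhere. The tuple $D'$ has $[U_g,V_g]$ at input $g$.

This program is deterministic, because the first argument of $q$ is always ground. It has size polynomial in $n$. By the claim, it accepts $p(s^t(0))$ exactly when $f(t)=0$.

Suppose the stated learner exists. Choose $m$ polynomial in $n$ and so large that the bound $M$ on counterexamples satisfies $(2m+1)^M\le2^{m/2}$. Given an oracle for a function, run the learner within its time and counterexample bounds. Answer each query by checking the hypothesis against the oracle on the $m$ inputs $s^t(0)$ with $t<m$.

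For the pseudorandom function, the learner reaches a hypothesis that is correct on all $m$ inputs. There are at most $(2m+1)^M$ possible sequences of counterexamples, so for a random function this happens with probability at most $2^{-m/2}$. We have distinguished the two in polynomial time, a contradiction. □

## 6. Related Work

The starting point of this paper is [Frazier and Page, 1993], which sought techniques for richer recursive classes and proposed adding a background theory. For deterministic programs, Theorem 8 removes its restrictions on function arity, predicate arity, and movement of variables. It also replaces two clauses by any flat skeleton, and admits background relations as guards, much as constraints are admitted in the nonrecursive setting of Page and Frisch [1992]. The classes of Frazier and Page include some nondeterministic programs, and their algorithms halt with an exact description, so Theorem 8 does not subsume their results. Their question about $\mathcal H_*$ itself is not addressed here.

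The closest earlier boundary is Cohen's [1995a; 1995b], for function-free clauses of constant depth and arity that are *determinate*, a restriction also studied by Džeroski et al. [1992]. Determinacy limits the bindings of variables within one clause, whereas determinism limits the choice among clauses. Cohen's clauses may follow links in a database and may overlap, which is why his two-clause hardness theorem does not conflict with Theorem 8. His cryptographic hardness results for determinate programs let the number of clauses or recursive calls grow. Theorem 10 holds for each fixed skeleton that is not flat, and allows membership queries.

Arimura et al. [1992] identify a class of two-clause term transformations in the limit from positive data, with polynomial update time. Khardon [1998] and Krishna Rao [2004] learn broad classes of Horn theories and moded programs, using queries about clauses or interpretations. Kobayashi et al. [1993] study decision lists over restricted tree patterns.

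Several of the techniques have known ancestors. Order is a one-sided version of the decision tree rank of Ehrenfeucht and Haussler [1989]. Their algorithm works over a given set of attributes, whereas Lemma 7 must find its tests among exponentially many. The layers in that lemma are related to the nested differences of Helmbold et al. [1990]. The combinatorial division of skeletons parallels the theory of bounded languages [Ginsburg and Spanier, 1964], and the word "flat" comes from work on counter automata [Comon and Jurski, 1998]. Running a backward automaton with one register per state is familiar from alternation [Chandra et al., 1981]. Encoding truth assignments by residues is due to Stockmeyer and Meyer [1973].
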